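\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{question}[thm]{Question}
\newtheorem{Defn}[thm]{Definition}

\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ve}{\varepsilon}
\newcommand{\clip}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}

\title{Logical Induction Learns Exactly\\ the Polynomial-Space Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logical inductor assigns probabilities to sentences so that no polynomial-time trader can exploit them. We show that, over the canonical deductive process, an efficiently generated sequence of decidable sentences is learned by every logical inductor within polynomially many days if and only if its truth values are computable in polynomial space. More generally, we determine the exact worst case, over all logical inductors, of every computable, uniformly Lipschitz measure of error on such sentences. Over any deductive process, no logical inductor runs in quasipolynomial time unless $\mathsf{EXP}=\mathsf{NEXP}$.
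\end{abstract}

\section{Introduction}

Let $\phi_1,\phi_2,\ldots$ be sentences, each provable or disprovable, where $\phi_n$ can be written down in time polynomial in $n$. A theory of logical uncertainty should say which regularities in such a sequence a good reasoner will notice before it has found the proofs \cite{Christiano,Demski,Gaifman}. Garrabrant et al.\ \cite{Benford} made one such requirement precise with the generalized Benford test, and asked whether it is compatible with coherence. This led, by way of \cite{IC,Delays}, to the \emph{logical induction criterion} \cite{LI}. The reasoner posts a price $P_N(\phi)$ for each sentence on each day $N$, and no polynomial-time trader may achieve unbounded gains at bounded risk. Coherence in the limit, statistical learning and a form of self-trust all follow from this one condition.

Two basic questions remained. The first is what the criterion makes a reasoner learn. The theorems of \cite{LI} cover patterns that can be found in polynomial time, possibly by looking at the prices, and they come with no converse. The second is whether the criterion can be met efficiently, a desideratum left unmet in \cite[Sections 1.1 and 5.5]{LI}.

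In this paper we answer the first question for decidable sentences, and we answer the second negatively unless $\mathsf{EXP}=\mathsf{NEXP}$. Write $y_n\in\{0,1\}$ for the truth value of $\phi_n$. Take the canonical deductive process, which by day $N$ has found all proofs of at most $N$ symbols. We prove a dichotomy.
\begin{itemize}
\item If $y_n$ is computable in space polynomial in $n$, then there is a $k$ such that every logical inductor satisfies
$$\lim_{n\to\infty}\bigl(P_{n^k}(\phi_n)-y_n\bigr)=0.$$
\item Otherwise there is a logical inductor such that, for every $k$, we have $|P_{n^k}(\phi_n)-y_n|>0.99$ infinitely often.
\end{itemize}
For example, every logical inductor learns the truth values of any efficiently generated sequence of quantified Boolean formulas, even if no polynomial-time algorithm can compute them. The dichotomy is a special case of our main result, Theorem \ref{main}, which also covers frequencies and relations among many sentences. For a slightly faster deductive process, a market that resists polynomial-time traders also resists polynomial-space traders on efficiently listed sentences (Corollary \ref{traders}).

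The first half is proved by combining traders. One trader keeps objections to false claims about a long computation from becoming too cheap, so that a very low price certifies a claim. A second trader uses these certificates to bet heavily on neighboring steps of the computation. Its risk is bounded only because the first trader fails to exploit the market. A self-referential sentence then drives the market to the last step. For the second half, we build an inductor by switching traders on continuously, in order of priority. Locating the resulting prices is a connectivity problem that does not mention the deductive process, and it can be solved in polynomial space.

Hardness is known for testing exact coherence \cite{GKP} and for computing the prices of particular market makers \cite{LMSR}. Bounded Dutch books have been related to relaxations of coherence \cite{Drag}. These results do not constrain logical inductors, which need not be coherent on any day or follow any pricing rule. The closest work in method is that of Goldberg, Papadimitriou and Savani \cite{GPS}, who showed that following a homotopy of fixed points is $\mathsf{PSPACE}$-complete. Our first half assumes nothing about how the market finds its prices. Other borrowed ideas are credited where they are used.

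\section{Logical Inductors}

Throughout, $\Gamma$ is PA or ZFC, assumed consistent, and numerals are binary. A sentence is \emph{decidable} if $\Gamma$ proves or refutes it, and its truth value is $1$ or $0$ accordingly. As in \cite{Benford,LI}, resources are measured in the index $n$ and not in its length. A sequence is \emph{efficient} if its $n$th term is computable in time polynomial in $n$. Space bounds include the output. Unmarked norms and distances are in $\ell_\infty$, and $\clip{u}=\min(1,\max(0,u))$.

The next two definitions are from \cite{LI}.

\begin{Defn}
A \emph{world} is an assignment $W$ of $0$ or $1$ to every sentence that respects the Boolean connectives. A \emph{deductive process} is a computable sequence $D_1\subseteq D_2\subseteq\cdots$ of finite sets whose union is the set of theorems of $\Gamma$. We write $\W_N$ for the set of worlds satisfying $D_N$, with $D_0=\emptyset$.
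\end{Defn}

A world need not respect quantifiers. The sets $\W_N$ decrease, and each contains every complete consistent extension of $\Gamma$.

\begin{Defn}
A \emph{market} is a computable function $(N,\phi)\mapsto P_N(\phi)\in\mathbb{Q}\cap[0,1]$. A \emph{feature} for day $N$ is a circuit whose inputs are rational constants and prices from days up to $N$, and whose gates are $+$, $\times$, $\max$ and $u\mapsto 1/\max(1,u)$.

A \emph{trader} specifies, for each day $N$, finitely many sentences $\phi$ and a feature $\xi_{N,\phi}$ for each, the number of shares it buys. Its \emph{profit} through day $N$ in the world $W$ is
$$\sum_{i\le N}\sum_\phi \xi_{i,\phi}\cdot\bigl(W(\phi)-P_i(\phi)\bigr).$$
It \emph{exploits} the market if these profits, over all $N$ and all $W\in\W_N$, are bounded below and unbounded above. A \emph{logical inductor} over $D$ is a market that no efficient trader exploits.
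\end{Defn}

A trader is thus quite limited. It chooses its sentences without seeing any prices, its orders are continuous in the prices, and it has no access to $D$.

\begin{Defn}
A deductive process is \emph{thorough} if, for some $c$ and all large $\ell$, the set $D_{\ell^c}$ contains every theorem with a proof of at most $\ell$ symbols. It is \emph{fast} if, for every $c$ and all large $N$, the set $D_N$ contains every theorem with a proof of at most $N^c$ symbols.
\end{Defn}

The canonical process is thorough. Allowing $N^{\log N}$ symbols on day $N$ gives a fast process. We fix a deductive process $D$, which is arbitrary unless we say otherwise.

\section{Polynomial-Space Patterns}

\begin{Defn}
A \emph{test} is an efficient sequence $\Phi$, where $\Phi_n$ is a list of $m_n\ge1$ decidable sentences. We write $y_n\in\{0,1\}^{m_n}$ for their truth values. A \emph{pattern} for $\Phi$ is a sequence of sets $Y_n\subseteq\{0,1\}^{m_n}$ such that $y_n\in Y_n$ for all $n$, and membership in $Y_n$ is decidable in space polynomial in $n$.
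\end{Defn}

A pattern might specify the truth values outright, or say that exactly one sentence in the list is true, or that between $30$ and $31$ percent of them are. The convex hull $\conv Y_n$ consists of the probability assignments available to a coherent reasoner who is certain of the pattern.

\begin{Defn}
A \emph{score} for $\Phi$ is a sequence of functions $g_n:[0,1]^{m_n}\to[0,1]$ with a common Lipschitz constant, such that $g_n(x)$ is a rational number computable from $n$ and $x$ whenever $x$ is rational. Its \emph{value} is
$$\val(g)=\inf_Y\ \limsup_{n\to\infty}\ \max_{x\in\conv Y_n}g_n(x),$$
where $Y$ ranges over the patterns for $\Phi$.
\end{Defn}

High scores are bad. There is no time bound on $g$, so a score may refer to the truth values. Our main theorem says that the criterion guarantees a bound on a score exactly when patterns do.

\begin{thm}\label{main}
Let $g$ be a score for a test $\Phi$, and let $P$ range over the logical inductors over $D$. If $D$ is thorough, then
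$$\inf_{k\ge1}\ \sup_P\ \limsup_{n\to\infty}g_n(P_{n^k}(\Phi_n))
=\sup_P\ \inf_{k\ge1}\ \limsup_{n\to\infty}g_n(P_{n^k}(\Phi_n))=\val(g).$$
If $D$ is fast, then $\sup_P\limsup_n g_n(P_n(\Phi_n))=\val(g)$.
\end{thm}

The proof occupies Sections \ref{trading} to \ref{reluctant}. We first compute two values. Let $G_n$ be the grid of points in $[0,1]^{m_n}$ whose coordinates are multiples of $2^{-\lceil\log_2 n\rceil}$.

\begin{prop}\label{values}
\leavevmode
\begin{enumerate}
\item Suppose $m_n=1$ and $g_n(x)=|x-y_n|$. Then $\val(g)=0$ if $y_n$ is computable in polynomial space, and $\val(g)=1$ otherwise.
\item Suppose $g_n(x)=\frac1{m_n}\sum_jx_j(1-x_j)$. Then
$$\val(g)=\inf_q\ \limsup_{n\to\infty}\frac{\|q_n-y_n\|_2^2}{m_n},$$
where $q$ ranges over the rational forecasts $q_n\in[0,1]^{m_n}$ computable in polynomial space.
\end{enumerate}
\end{prop}

\begin{proof}
For the first part, if $y_n$ is computable in polynomial space, take $Y_n=\{y_n\}$. If it is not, every pattern has $Y_n=\{0,1\}$ infinitely often.

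The second part is the duality between maximum entropy and minimax prediction \cite{GD}. The function $E(q,x)=g_n(x)+\|q-x\|_2^2/m_n$ is affine in $x$, and equals the mean squared error when $x$ is Boolean. Suppose $\limsup E(q_n,y_n)<c$ with $c$ rational. The sets $Y_n=\{z:E(q_n,z)\le c\}$ form a pattern after finitely many changes, and $g_n\le c$ on their hulls.

Conversely, given a pattern $Y$, let $x^*$ maximize $g_n$ on $\conv Y_n$. For $z\in Y_n$ we have $E(x^*,z)-g_n(x^*)=\nabla g_n(x^*)\cdot(z-x^*)\le0$. In polynomial space we can find $q_n\in G_n$ minimizing $\max_{z\in Y_n}E(q_n,z)$. It satisfies $E(q_n,y_n)\le g_n(x^*)+2/n$.
\end{proof}

\section{Three Tools for Traders}\label{trading}

Fix a logical inductor $P$ and an integer $k\ge1$. We call day $n^k$ \emph{round $n$}, and write $p(\phi)$ for $P_{n^k}(\phi)$ when $n$ is understood. In this section and the next, features are efficient families indexed by rounds, and we identify a feature with its value at the actual prices.

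A Boolean circuit becomes a feature if we read $\wedge,\vee,\neg$ as $\min,\max$ and $u\mapsto1-u$. We may therefore apply a polynomial-time algorithm to a string of features with entries in $[0,1]$. The output always has entries in $[0,1]$, and it is the correct output whenever the input is Boolean.

The first lemma is a form of affine provability induction \cite{LI}.

\begin{lem}\label{sure}
Let $\Phi$ be a test, $a_n$ a vector of $m_n$ features, and $\ve>0$. If
$$a_n\cdot(y_n-p(\Phi_n))\ge\ve\|a_n\|_1$$
for all large $n$, then $\|a_n\|_1\to0$.
\end{lem}

\begin{proof}
Dividing by $\max(1,\|a_n\|_1)$, we may assume $\|a_n\|_1\le1$. Replacing finitely many $a_n$ by $0$, we may assume that the hypothesis always holds. Call a round $i<n$ \emph{closed at $n$} if $n$ steps of a fixed exhaustive search find a $d\le n$ such that $D_d$ contains each sentence of $\Phi_i$ or its negation. Otherwise call it \emph{open}. Each round eventually closes and then stays closed. In round $n$ buy $\alpha_na_n$, where
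$$\alpha_n=1-\sum_{i\text{ open at }n}\alpha_i\|a_i\|_1.$$
This trader is efficient. By induction $\alpha_n\in[0,1]$, and the volume traded in round $n$ and the open rounds together is at most $1$. From round $n$ until the next round, its profit in every world of $\W_{n^k}$ is therefore at least
$$\ve\Bigl(\sum_{i\le n}\alpha_i\|a_i\|_1-1\Bigr)-1.$$
Since $P$ is not exploited, $\sum_i\alpha_i\|a_i\|_1$ converges. Hence $\alpha_n\to1$, and then $\|a_n\|_1\to0$.
\end{proof}

A continuous trader cannot round prices, but it can round them in several ways at once so that one attempt succeeds. This is the sampling device of \cite{DGP,CDT}.

\begin{lem}\label{round}
Given $M$ and $\ell$, one can construct in time polynomial in $M+\ell$ a circuit of feature gates taking $v\in[0,1]^M$ to weights $\lambda_0,\ldots,\lambda_M\in[0,1]$ and strings $r_0,\ldots,r_M$ with entries in $[0,1]$, with the following properties. Some $\lambda_e$ equals $1$. Whenever $\lambda_e>0$, the string $r_e$ is the binary code of an integer vector at distance less than $1$ from $2^\ell v$.
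\end{lem}

\begin{proof}
Put $\gamma=1/(4M+4)$ and $w_{e,i}=2^\ell v_i+e/(M+1)$. Applying $w\mapsto|w-2^j|$ for $j=\ell,\ldots,0$ brings $w_{e,i}$ into $[0,1]$ and preserves its distance $d_{e,i}$ from the integers. So $d_{e,i}$ can be computed by feature gates. Let $\lambda_e=\clip{\min_id_{e,i}/\gamma-1}$. For each $i$, at most one $e$ has $d_{e,i}<2\gamma$, and so some $\lambda_e$ equals $1$.

Starting from $w=w_{e,i}$, for $j=\ell,\ldots,0$ output the digit $\clip{(w-2^j)/\gamma}$ and subtract $2^j$ times this digit from $w$. If $\lambda_e>0$, this produces the binary code of $\lfloor w_{e,i}\rfloor$.
\end{proof}

The third lemma lets a feature steer a price. It adapts the paradoxical sentences of \cite{LI}.

\begin{lem}\label{steer}
Let $e$ range over an efficient list of indices for each $n$. Suppose that a feature $\xi_{n,e}(\psi)$ can be constructed from $n$, $e$ and a sentence $\psi$ in time polynomial in $n+|\psi|$. Then there are efficient sentences $\zeta_{n,e}$ such that, for all large $n$ and all $e$,
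\begin{align*}
\xi_{n,e}(\zeta_{n,e})\ge1&\implies p(\zeta_{n,e})>2/3,\\
\xi_{n,e}(\zeta_{n,e})\le-1&\implies p(\zeta_{n,e})<1/3.
\end{align*}
\end{lem}

\begin{proof}
The prices are computable rationals, so the predicate $\xi_{n,e}(\psi)>0$ is decidable and hence representable in $\Gamma$. The diagonal lemma with parameters gives a formula whose instance $\zeta_{n,e}$ is provable if $\xi_{n,e}(\zeta_{n,e})>0$ and refutable otherwise. Abbreviate $\xi=\xi_{n,e}(\zeta_{n,e})$ and $z=p(\zeta_{n,e})$, and put
$$a_{n,e}=\clip{\xi}\clip{5-6z}-\clip{-\xi}\clip{6z-1}.$$
If $a_{n,e}>0$, then $\zeta_{n,e}$ is provable and $z<5/6$. If $a_{n,e}<0$, then it is refutable and $z>1/6$. Lemma \ref{sure} applies with $\ve=1/6$ and gives $\sum_e|a_{n,e}|\to0$. A failure of either implication would make $|a_{n,e}|=1$.
\end{proof}

\section{Learning Every Pattern}

\begin{Defn}
A \emph{ladder} for a test $\Phi$ consists of a polynomial $s=s(n)$ and, for each $n$ and $x\in G_n$, a sequence of \emph{rungs} $\sigma_0,\ldots,\sigma_L\in\{0,1\}^s$ with $L=L(n,x)<2^s$. We require that in time polynomial in $n$ one can compute $\sigma_0$ from $(n,x)$, and that from $(n,x,t,\sigma_t)$ one can decide whether $t=L$ and compute whichever of $\sigma_{t-1},\sigma_{t+1}$ exist.

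A \emph{claim} is a tuple $(x,t,j,b)$ with $x\in G_n$, $0\le t\le2^s$, $1\le j\le s$ and $b\in\{0,1\}$, coded as a string of polynomial length $\mu=\mu(n)$. It is \emph{correct} if $t\le L$ and the $j$th bit of $\sigma_t$ is $b$. All other strings in $\{0,1\}^\mu$ are \emph{incorrect}.
\end{Defn}

Bennett \cite{Bennett} showed that every function computable in polynomial space is computed in polynomial space by a Turing machine whose configurations each have at most one predecessor. Thus every polynomial-space function of $(n,x)$ can be read from the last rung of a ladder, whose rungs are the configurations of such a machine.

By a theorem of Mostowski and Kripke \cite{Mostowski,Kripke}, there is a formula whose numerical instances $\beta_1,\beta_2,\ldots$ are independent over $\Gamma$: every assignment of truth values to them is consistent with $\Gamma$. For $u\in\{0,1\}^\mu$, write ``$\beta=u$'' for the conjunction giving $\beta_1,\ldots,\beta_\mu$ the values $u$. In this way each world names a string.

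\begin{Defn}
A ladder is \emph{visible at exponent $k$} if there are efficient sentences $\chi_n$ such that, for all large $n$ and all $u\in\{0,1\}^\mu$, the string $u$ is incorrect if and only if some world in $\W_{n^k}$ satisfies both $\chi_n$ and $\beta=u$.
\end{Defn}

\begin{lem}\label{visible}
If $D$ is thorough, every ladder is visible at some exponent. If $D$ is fast, every ladder is visible at exponent $1$. For any $D$, a ladder is visible at exponent $1$ if $\{(1^n,u):u\text{ is incorrect}\}$ is in $\mathsf{NP}$.
\end{lem}

\begin{proof}
Let $R(n,x,t,\sigma)$ be the usual arithmetization, by iteration of the forward step, of ``$t\le L$ and $\sigma_t=\sigma$.'' Using $R$, let $\chi_n$ say that the string of truth values of $\beta_1,\ldots,\beta_\mu$ is not a correct claim. If $u$ is incorrect, then $\Gamma$ proves this by a finite computation. Any completion of $\Gamma+(\beta=u)$ is then a world of the required kind.

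If $u=(x,t,j,b)$ is correct, consider the sentences
\begin{gather*}
R(n,x,0,\sigma_0),\qquad R(n,x,i,\sigma_i)\to R(n,x,i+1,\sigma_{i+1})\quad(i<t),\\
R(n,x,t,\sigma_t)\wedge(\beta=u)\to\neg\chi_n.
\end{gather*}
Each follows from fixed facts about $R$ and the verification of a polynomial-time computation, and such verifications have proofs of polynomial length \cite{Pudlak}. So one polynomial in $n$ bounds the proof lengths of all these sentences. If $D$ is thorough, they all lie in $D_{n^k}$ for a fixed $k$ and all large $n$. If $D$ is fast, we may take $k=1$. Worlds respect modus ponens, so no world in $\W_{n^k}$ satisfies both $\chi_n$ and $\beta=u$.

For the last statement, the Cook--Levin theorem gives an efficient propositional formula in variables $u,u'$ that is satisfiable for a given $u$ exactly when $u$ is incorrect. Substitute $\beta_1,\ldots,\beta_\mu$ for $u$ and further sentences $\beta_j$ for $u'$. By independence, the result serves as $\chi_n$.
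\end{proof}

Visibility concerns only the worlds. The criterion does not ask the market to reflect $D_N$ on day $N$, and Theorem \ref{lower} will show that in general it need not. The next proposition shows that the prices must nevertheless reveal the last rung.

\begin{prop}\label{top}
Let a ladder for $\Phi$ be visible at exponent $k$, and let $P$ be a logical inductor. There are polynomially many features $\gamma_\iota\in[0,1]$ and strings of features $o_\iota$ such that the following hold for all large $n$. Some $\gamma_\iota$ equals $1$. Whenever $\gamma_\iota>0$, the string $o_\iota$ is the code of $(x,L,\sigma_L)$ for some $x\in G_n$ with $\|x-p(\Phi_n)\|\le1/n$.
\end{prop}

\begin{proof}
Put $Q=4s(m_n+1)$ and $\tau=1/(n^3Q)$, and let $q$ be the least power of $2$ that is at least $\mu/\tau$.

\emph{Step 1: objections.} A trader cannot list a sentence for each of the $2^\mu$ strings, so we use polynomial fingerprints. For $\alpha\in\mathbb{F}_q$ let $h_\alpha(u)=\sum_ju_j\alpha^{j-1}$. Each bit of $h_\alpha(u)$ is a parity of bits of $u$. Hence for $v\in\mathbb{F}_q$, the statement ``$h_\alpha(\beta)=v$'' is a Boolean formula of polynomial size in $\beta_1,\ldots,\beta_\mu$. The \emph{objection} to $u$ is the portfolio
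$$B_u=\frac1q\sum_{\alpha,v\in\mathbb{F}_q}\mathbf{1}[h_\alpha(u)=v]\cdot\bigl(\chi_n\wedge h_\alpha(\beta)=v\bigr).$$
We extend prices and worlds linearly to portfolios. All objections use the same $q^2$ sentences, and their coefficients are computed from $u$ by Boolean circuits. So $B_u$ is defined, with nonnegative coefficients, for any string of features $u$ with entries in $[0,1]$.

Distinct Boolean strings have equal fingerprints for fewer than $\mu$ values of $\alpha$. For large $n$ and Boolean $u$, visibility therefore gives
\begin{align}
u\text{ incorrect}&\implies W(B_u)=1\text{ for some }W\in\W_{n^k},\label{wrong}\\
u\text{ correct}&\implies W(B_u)\le\mu/q\le\tau\text{ for all }W\in\W_{n^k}.\label{right}
\end{align}
Define the \emph{doubt} about rung $t$ on input $x$ to be
$$c(x,t)=\max_j\ \min_b\ p(B_{(x,t,j,b)}).$$

\emph{Step 2: letting the market choose a rung.} Apply Lemma \ref{round} to $p(\Phi_n)$ with $\ell=\lceil\log_2n\rceil$. This gives pairs $(\lambda_e,x_e)$ for $0\le e\le m_n$. When $\lambda_e>0$, the string $x_e$ codes a point of $G_n$ within $1/n$ of $p(\Phi_n)$.

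Given $e$ and a sentence $\psi$, apply the same lemma with $M=1$ and $\ell=s$ to $\clip{3p(\psi)-1}$. This gives pairs $(\lambda_{e,f},t_{e,f})$ for $f\in\{0,1\}$. The $t_{e,f}$ of positive weight are integers in $[0,2^s]$ that differ by at most $1$. They equal $0$ if $p(\psi)<1/3$, and $2^s$ if $p(\psi)>2/3$. Set
$$\xi_{n,e}(\psi)=3-\frac1\tau\max_f\ \lambda_{e,f}\,c(x_e,t_{e,f}).$$
From now on $\psi$ is the sentence $\zeta_{n,e}$ supplied by Lemma \ref{steer}. We say that the $Q$ strings $(x_e,t_{e,f},j,b)$ are \emph{consulted}.

\emph{Step 3: objections to incorrect consulted claims are not too cheap.} Consider the trader that in round $n$ buys $n\clip{7-p(B_u)/\tau}$ units of $B_u$ for each consulted $u$. It spends at most $7n\tau Q=7/n^2$ and holds only nonnegative numbers of shares, so its profit is always at least $-12$. If a consulted $u$ is Boolean and incorrect and has $p(B_u)\le6\tau$, then by (\ref{wrong}) the profit is at least $n-12$ in some world of $\W_{n^k}$. Since $P$ is not exploited, this happens in only finitely many rounds. We discard those rounds.

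Define
$$\nu_{e,f}=\lambda_e\,\lambda_{e,f}\,\clip{5-c(x_e,t_{e,f})/\tau}.$$
Suppose $\nu_{e,f}>0$, and write $x=x_e$ and $t=t_{e,f}$. Both strings are Boolean. For each $j$, one of the two claims $(x,t,j,b)$ has an objection priced below $5\tau$, so that claim is correct. In particular $t\le L$. The opposite claim is incorrect, so its objection is priced above $6\tau$. The $j$th bit of $\sigma_t$ is therefore exactly
$$\clip{p(B_{(x,t,j,0)})/\tau-5}.$$
Thus, whenever $\nu_{e,f}>0$, features compute $\sigma_t$, decide whether $t=L$, and compute the neighboring rungs.

\emph{Step 4: objections to claims about neighboring rungs are cheap.} We \emph{flag} polynomially many claims, each with a weight. For each $e$, flag with weight $\lambda_e$ the $s$ correct claims about rung $0$ on input $x_e$. For each $e$ and $f$, flag with weight $\nu_{e,f}$ the correct claims about rungs $t_{e,f}-1$, $t_{e,f}$ and $t_{e,f}+1$ on input $x_e$, giving weight $0$ to a rung that does not exist. By Step 3, these strings and weights can be computed by features so that, in all large rounds, every string of positive weight is a correct claim.

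Consider the trader that, in those rounds, sells $(\omega/\tau)\clip{p(B_u)/\tau-1}$ units of $B_u$ for each $u$ flagged with weight $\omega$. It sells only objections to correct claims, and only at prices above $\tau$. By (\ref{right}), each sale has nonnegative profit in every world of $\W_{n^k}$. That profit is at least $1$ if $\omega=1$ and $p(B_u)\ge2\tau$. Hence, for all large $n$, every rung flagged with weight $1$ has doubt less than $2\tau$.

\emph{Step 5: the chosen rung is the last.} Let $n$ be large. Choose $e$ with $\lambda_e=1$ and $f$ with $\lambda_{e,f}=1$, and write $x=x_e$, $t=t_{e,f}$, $\zeta=\zeta_{n,e}$ and $\xi=\xi_{n,e}(\zeta)$.

Suppose $c(x,t)\ge4\tau$. Then $\xi\le-1$, so $p(\zeta)<1/3$ and $t=0$. Rung $0$ is flagged with weight $1$, which contradicts Step 4. Therefore $\nu_{e,f}=1$, and $t\le L$.

Suppose $t<L$. Then each $t_{e,f'}$ of positive weight is an existing rung within $1$ of $t$, so it is flagged with weight $1$. Step 4 gives $\xi\ge1$. Hence $p(\zeta)>2/3$ and $t=2^s>L$, a contradiction. Therefore $t=L$.

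For each pair $\iota=(e,f)$, let $\gamma_\iota$ be $\nu_{e,f}$ times the bit that tests $t_{e,f}=L$, and let $o_\iota$ consist of $x_e$, $t_{e,f}$ and the rung decoded in Step 3. These have the required properties.
\end{proof}

\begin{thm}\label{upper}
Let $D$ be thorough, and let $Y$ be a pattern for a test $\Phi$. There is a $k$ such that every logical inductor satisfies
$$\lim_{n\to\infty}\dist\bigl(P_{n^k}(\Phi_n),\conv Y_n\bigr)=0.$$
If $D$ is fast, we may take $k=1$.
\end{thm}

\begin{proof}
Given $n$ and $x\in G_n$, search the vectors $a$ with $\|a\|_1\le1$ whose coordinates are multiples of $1/(nm_n)$. Choose the first that maximizes the margin
$$\delta=\min_{z\in Y_n}a\cdot(z-x).$$
This takes polynomial space. By the separation theorem, the best margin over all real $a$ with $\|a\|_1\le1$ is $\dist(x,\conv Y_n)$. Rounding coordinates toward zero shows that $\delta\ge\dist(x,\conv Y_n)-1/n$.

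Take a ladder whose last rung contains $(a,\delta)$, and take $k$ from Lemma \ref{visible}. Let $P$ be any logical inductor. Proposition \ref{top} gives weights $\gamma_\iota$ and features $(a_\iota,\delta_\iota)$. Fix a rational $\ve>0$, and let $A_n$ be the sum of $\gamma_\iota a_\iota$ over those $\iota$ with $\delta_\iota\ge2\ve$. The comparison is made on the binary code of $\delta_\iota$, so $A_n$ is a vector of features.

For large $n$, each included term with $\gamma_\iota>0$ has $a_\iota\cdot(y_n-p(\Phi_n))\ge2\ve-1/n\ge\ve$. Hence
$$\|A_n\|_1\ \ge\ A_n\cdot(y_n-p(\Phi_n))\ \ge\ \ve\sum_{\iota\text{ included}}\gamma_\iota\ \ge\ \ve\|A_n\|_1.$$
Lemma \ref{sure} gives $\|A_n\|_1\to0$. On the other hand, if $n$ is large and $\dist(p(\Phi_n),\conv Y_n)\ge4\ve$, then a term with $\gamma_\iota=1$ is included, and $\|A_n\|_1\ge\ve$. So this happens only finitely often.
\end{proof}

A substantial part of this power survives however slow the deductive process is.

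\begin{thm}\label{np}
Let $D$ be any deductive process. Let $\phi_n$ be efficient decidable sentences whose truth values $y_n$ are computable in polynomial time with an $\mathsf{NP}$ oracle. Then every logical inductor satisfies $P_n(\phi_n)-y_n\to0$.
\end{thm}

\begin{proof}
By Krentel's theorem \cite{Krentel}, there are efficient satisfiable formulas $F_n$, in $s(n)$ variables, such that $y_n$ can be computed in polynomial time from $n$ and the lexicographically least satisfying assignment of $F_n$. Let $L<2^s$ be this assignment, read as an integer, and let every rung $\sigma_0,\ldots,\sigma_L$ be the zero string. This is a ladder that ignores $x$, since for $t\le L$ we can test $t=L$ by evaluating $F_n$.

A claim $(x,t,j,b)$ is incorrect exactly when $b=1$ or $F_n$ has a satisfying assignment below $t$. This is an $\mathsf{NP}$ condition. By Lemma \ref{visible} and Proposition \ref{top} with $k=1$, the string $\sum\gamma_\iota o_\iota/\max(1,\sum\gamma_\iota)$ contains the exact code of $L$ for all large $n$. So some feature equals $y_n$ for all large $n$. For rational $\ve>0$, apply Lemma \ref{sure} to
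$$a_n=\clip{(y_n-p(\phi_n))/\ve-1}-\clip{(p(\phi_n)-y_n)/\ve-1}.$$
It follows that $|y_n-p(\phi_n)|<2\ve$ for all large $n$.
\end{proof}

\section{A Reluctant Learning Algorithm}\label{reluctant}

We now construct an inductor whose score is as bad as the patterns allow. Here $D$ is arbitrary. As in \cite{LI}, we price against a weighted sum of traders. In place of the budgeting mechanism used there, we use a finite-injury priority argument and a homotopy.

Computably enumerate the pairs $(T_j,b_j)$ consisting of an efficient trader and a positive integer, using machines with polynomial clocks and treating malformed output as no trade. We call $j$ an \emph{entry}. Let $U_j(i,W)$ be $b_j$ plus the profit of $T_j$ through day $i$ in $W$. Entry $j$ is \emph{solvent} through day $N$ if $U_j(i,W)\ge0$ for all $i\le N$ and $W\in\W_i$. Only finitely many sentences are involved, so every quantifier over worlds below ranges over a finite, computable set of cases.

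\begin{Defn}
A \emph{position} $\pi$ of length $N$ consists of finitely supported rational prices for days $1,\ldots,N$, a finite set $K$ of entries solvent through day $N$, and positive rational weights $w_j$ for $j\in K$, such that
$$v(\pi):=\max_{W\in\W_N}\sum_{j\in K}w_jU_j(N,W)<1.$$
A position of length $N'\ge N$ with entries $K'\subseteq K$ \emph{extends} $\pi$ if it has the same prices through day $N$ and the same weights on $K'$, and
\begin{enumerate}
\item[(E1)] either $K'=K$, or $K'=\{j\in K:j<j_0\}$ for some $j_0\in K$ that is not solvent through day $N'$;
\item[(E2)] $\sum_{j\in K'}w_jU_j(i,W)<1$ whenever $N\le i\le N'$ and $W\in\W_i$.
\end{enumerate}
\end{Defn}

Extension is decidable and reflexive. It is also transitive, since dropping solvent entries can only decrease the sums in (E2).

Let $\G_1,\G_2,\ldots$ be uniformly decidable sets of positions, where the members of $\G_s$ have length at least $s$. We call these \emph{goals}. A goal is \emph{dense} if every position has an extension in it.

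\begin{algorithm}
\caption{A market meeting the goals $\G_1,\G_2,\ldots$}\label{alg}
\begin{algorithmic}[1]
\State $\pi\gets$ the position of length $0$ with $K=\emptyset$
\For{$s=1,2,\ldots$}
  \For{each entry $j\le s$ that is not in $K$ and is solvent so far}
    \State add $j$ to $K$, with a weight small enough to keep $v(\pi)<1$
  \EndFor
  \State $\pi\gets$ the first extension of $\pi$ in $\G_s$, found by exhaustive search
  \State publish the prices of $\pi$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{generic}
If every goal is dense, then Algorithm \ref{alg} computes a logical inductor.
\end{lem}

\begin{proof}
Every search ends and the lengths tend to infinity, so the algorithm computes a market. Let $T$ be an efficient trader whose profits are bounded below. Some entry $j$ with $T_j=T$ is solvent forever. Take a stage $s\ge j$ such that every smaller entry that ever becomes insolvent has done so before stage $s$ begins. Then $j\in K$ after the inner loop of that stage, and by (E1) it is never dropped again. Its weight stays fixed, and (E2) gives $U_j(i,W)<1/w_j$ for all later days $i$ and all $W\in\W_i$. So $T$ does not exploit the market.
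\end{proof}

It remains to find extensions. Call a position \emph{stable} if all its extensions keep all its entries. Every position has a stable extension, namely one with as few entries as possible. Extensions of stable positions are stable.

Fix a stable position $\pi$ of length $N$, with entries $j_1<\cdots<j_r$. Fix also a day $M>N$, a list $\Psi$ of $m$ sentences, and a continuous function $a:[0,1]^m\times[0,1]^m\to\mathbb{R}^m$ with $\|a\|_1\le\rho<1-v(\pi)$. The vector $a(x,p)$ will be an extra order for $\Psi$ on day $M$, where $x$ is a parameter and $p=P_M(\Psi)$.

For $t\in[0,1]$, put $\theta_{j_h}=\clip{rt-h+1}$. These factors are all $0$ at $t=0$ and all $1$ at $t=1$. If $\theta_j>0$, then every earlier entry has factor $1$.

For $N<i\le M$, let $S_i$ consist of $\Psi$ and the sentences traded on day $i$ by entries of $K$. A \emph{candidate} $P$ gives real prices in $[0,1]$ to the sentences of $S_i$ on each such day, and price $0$ to all others. Let $Z_i(\psi)$ be the total order for $\psi$ on day $i$, where the order of entry $j$ is multiplied by $\theta_jw_j$ and the extra order is added on day $M$. We call $(t,x,P)$ an \emph{equilibrium} if
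$$P_i(\psi)=\clip{P_i(\psi)+Z_i(\psi)}\qquad(N<i\le M,\ \psi\in S_i).$$
Let $\mathcal E$ be the compact set of equilibria. An equilibrium is \emph{final} if it has $t=1$ and its connected component in $\mathcal E$ contains a point with $t=0$.

Browder's theorem \cite{Browder} states that if $C$ is a cube and $H:[0,1]\times C\to C$ is continuous, then some connected subset of $\{(t,u):H(t,u)=u\}$ meets both $t=0$ and $t=1$. Hence there is a final equilibrium for every $x$.

Other equilibria may give one trader a huge gain at the expense of another. The next lemma shows that final equilibria do not.

\begin{lem}\label{final}
Let $(1,x,P)$ be a final equilibrium. For all $W\in\W_M$,
\begin{equation}\label{drop}
\sum_{j\in K}w_jU_j(M,W)\le\sum_{j\in K}w_jU_j(N,W)-a(x,p)\cdot(W(\Psi)-p).
\end{equation}
Every rational candidate sufficiently close to $P$ gives an extension of $\pi$ of length $M$.
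\end{lem}

\begin{proof}
At any equilibrium, a positive total order occurs only at price $1$, and a negative one only at price $0$. So each day's total order has profit at most $0$ in every world. Define
$$V_j(i,W)=w_j\bigl((1-\theta_j)U_j(N,W)+\theta_jU_j(i,W)\bigr).$$
Summing over days, we get for $N\le i\le M$ and $W\in\W_i$ that
\begin{equation}\label{total}
\sum_jV_j(i,W)\le\sum_jw_jU_j(N,W)-\mathbf 1[i=M]\,a(x,p)\cdot(W(\Psi)-p)\le v(\pi)+\rho.
\end{equation}
Taking $t=1$ and $i=M$ proves (\ref{drop}).

Let the \emph{deficit} $\Delta$ be the maximum of $0$ and all the numbers $-V_j(i,W)$ with $W\in\W_i$. It is a continuous function on $\mathcal E$, and it vanishes where $t=0$. Choose $\delta>0$ with $v(\pi)+\rho+r\delta<1$, and consider any equilibrium $(t,x,P)$ with $\Delta<\delta$. By (\ref{total}), every set $J$ of entries with factor $1$ satisfies
\begin{equation}\label{subset}
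\sum_{j\in J}w_jU_j(i,W)<1\qquad(N\le i\le M,\ W\in\W_i).
\end{equation}
These finitely many strict inequalities also hold for all rational candidates $P'$ near $P$.

We claim that under such a $P'$, every entry with $\theta_j>0$ is solvent through day $M$. Otherwise, let $j_0$ be the least entry of $K$ that is insolvent under $P'$. The entries before $j_0$ are solvent and have factor $1$. By (\ref{subset}), keeping only those entries gives an extension of $\pi$. This contradicts stability and proves the claim.

If $\Delta>0$, then some $V_j(i,W)$ is negative. Since $U_j(N,W)\ge0$, this forces $\theta_j>0$ and $U_j(i,W)<0$. The last inequality persists near $P$, contradicting the claim. Thus $\Delta$ takes no value in $(0,\delta)$ on $\mathcal E$. By connectedness, it vanishes at every final equilibrium. There all factors are $1$, so the claim and (\ref{subset}) show that every nearby rational candidate gives an extension.
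\end{proof}

\begin{lem}\label{dense}
For every position $\pi$, test $\Phi$, exponent $k$ and rational $\ve>0$, there is a pattern $Y$ with the following property. For all large $n$ and all $x\in\conv Y_n$, some extension of $\pi$ of length $n^k$ has $\|P_{n^k}(\Phi_n)-x\|<2\ve$.
\end{lem}

\begin{proof}
We may replace $\pi$ by an extension, so assume that it is stable. Choose a rational $\rho$ with $0<\rho<1-v(\pi)$, and put $\eta=\rho\ve$. The function $v$ is nonnegative. Passing to a further extension on which $v$ is near its infimum, and no larger than before, we may assume that
\begin{equation}\label{minimal}
v(\pi')>v(\pi)-\eta/2\quad\text{for every extension $\pi'$ of $\pi$}.
\end{equation}

We use an extra order that pushes the prices toward $x$. Let
$$e_j=\max(0,x_j-p_j-\ve)-\max(0,p_j-x_j-\ve),\qquad a(x,p)=\frac{\rho\,e}{\max(\ve,\|e\|_1)}.$$
Then $a\cdot(x-p)\ge\ve\|a\|_1$, and $\|a\|_1=\rho$ whenever $\|x-p\|\ge2\ve$. Consequently
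\begin{equation}\label{push}
a(x,p)\cdot(x-p)<\eta\implies\|x-p\|<2\ve.
\end{equation}
When $n^k$ exceeds the length of $\pi$, take $M=n^k$ and $\Psi=\Phi_n$, and define
$$Y_n=\bigl\{z\in\{0,1\}^{m_n}:\ a(x,p)\cdot(z-p)<\eta\text{ at every final equilibrium}\bigr\}.$$
For the remaining $n$, let $Y_n=\{0,1\}^{m_n}$. We check three things.

\emph{Every point of the hull can be approached.} Given $x\in\conv Y_n$, take a final equilibrium with parameter $x$. By convexity $a(x,p)\cdot(x-p)<\eta$, so $\|x-p\|<2\ve$ by (\ref{push}). Lemma \ref{final} gives the required extension.

\emph{The set $Y_n$ contains $y_n$.} Suppose $a(x,p)\cdot(y_n-p)\ge\eta$ at some final equilibrium. Lemma \ref{final} gives an extension $\pi'$ of length $M$ that satisfies (\ref{drop}) up to an error of $\eta/4$. Choose $M'>M$ such that $W(\Phi_n)=y_n$ for every $W\in\W_{M'}$. Apply Lemma \ref{final} to the stable position $\pi'$, with last day $M'$ and extra order zero, again allowing an error of $\eta/4$. The resulting extension $\pi''$ has
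$$v(\pi'')\le v(\pi)-\eta+\eta/4+\eta/4,$$
which contradicts (\ref{minimal}).

\emph{Membership in $Y_n$ is decidable in polynomial space.} We use Canny's theorem \cite{Canny}: given a quantifier-free formula in real polynomial inequalities of bounded degree with rational coefficients, and two rational points of the set it defines, one can decide in polynomial space whether they lie in the same connected component.

The definition of $\mathcal E$ involves the fixed finite table $\pi$, finitely many efficient traders, and $\Phi_n$. It does not involve $D$. Introduce a variable for each gate of each feature, of the order $a$, and of the equilibrium equations. This identifies $\mathcal E$ homeomorphically with a compact subset of $\mathbb{R}^d$, defined by a formula of degree $2$ that can be written in time polynomial in $n$. Given $z$, let $A\subseteq\mathcal E$ be the subset where $t=0$, and let $B\subseteq\mathcal E$ be the subset where $t=1$ and $a\cdot(z-p)\ge\eta$. Then $z\notin Y_n$ exactly when some component of $\mathcal E$ meets both $A$ and $B$. Since $\mathcal E$ has finitely many components, each compact, this holds exactly when $(\mathbf 0,0)$ and $(\mathbf 0,2)$ lie in the same component of
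$$(\mathbb{R}^d\times\{0\})\cup(A\times[0,1])\cup(\mathcal E\times\{1\})\cup(B\times[1,2])\cup(\mathbb{R}^d\times\{2\}).$$
Canny's theorem decides this in polynomial space.
\end{proof}

\begin{thm}\label{lower}
Let $D$ be any deductive process, let $g$ be a score for a test $\Phi$, and let $c<\val(g)$ be rational. There is a logical inductor $P$ such that, for every $k$, we have $g_n(P_{n^k}(\Phi_n))>c$ for infinitely many $n$.
\end{thm}

\begin{proof}
Let $k_1,k_2,\ldots$ computably list every positive integer infinitely often. Let $\G_s$ consist of the positions that, for some $n\ge s$, have length $n^{k_s}$ and satisfy $g_n(P_{n^{k_s}}(\Phi_n))>c$. These sets are uniformly decidable.

Let $C$ be the Lipschitz constant of $g$, and choose a rational $\ve>0$ with $c+2C\ve<\val(g)$. Given $s$ and a position $\pi$, take the pattern $Y$ of Lemma \ref{dense} with $k=k_s$. By the definition of the value, for infinitely many $n$ some $x\in\conv Y_n$ has $g_n(x)>c+2C\ve$. For large such $n$, the extension given by the lemma lies in $\G_s$. So every goal is dense, and Lemma \ref{generic} applies.
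\end{proof}

The choices of stable and nearly minimal positions in Lemma \ref{dense} need not be computable. They serve only to show that the searches in Algorithm \ref{alg} end.

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{upper} and the Lipschitz condition show that the first expression is at most $\val(g)$. Theorem \ref{lower} shows that the second is at least $\val(g)$. The second is at most the first, so both equal $\val(g)$. When $D$ is fast, use both theorems with $k=1$.
\end{proof}

\section{Final Remarks}

Combining Proposition \ref{values} with Theorems \ref{upper} and \ref{lower} gives the next two corollaries.

\begin{cor}\label{dichotomy}
Let $\phi_n$ be efficient decidable sentences. If $y_n$ is computable in polynomial space and $D$ is thorough, then for some $k$ every logical inductor has $P_{n^k}(\phi_n)-y_n\to0$. If $y_n$ is not computable in polynomial space, then for any $D$ and $\ve>0$ there is a logical inductor such that, for every $k$, we have $|P_{n^k}(\phi_n)-y_n|>1-\ve$ infinitely often.
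\end{cor}

The second statement holds even if $D_n$ contains $\phi_n$ or its negation for every $n$. No deductive process is fast enough to force more than polynomial space.

\begin{cor}
If $D$ is fast, then for every test $\Phi$,
$$\sup_P\ \limsup_{n\to\infty}\frac1{m_n}\sum_{\phi\in\Phi_n}P_n(\phi)\bigl(1-P_n(\phi)\bigr)=\inf_q\ \limsup_{n\to\infty}\frac{\|q_n-y_n\|_2^2}{m_n},$$
where $P$ ranges over logical inductors and $q$ over polynomial-space forecasts.
\end{cor}

In words, the greatest uncertainty that the criterion permits equals the least error that polynomial space can guarantee.

These results apply to the sentences of the Benford test \cite{Benford}, which say that the leading digit of $3\uparrow^n3$ is $1$. If their truth values cannot be computed in polynomial space, then some logical inductor is confidently wrong about them infinitely often, so the criterion alone does not force convergence to $\log_{10}2$. This is consistent with the theorem on pseudorandom frequencies in \cite{LI}, whose hypothesis is pseudorandomness relative to the inductor's own prices.

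\begin{cor}\label{traders}
Let $D$ be fast. Let $T$ be a trader whose strategy for day $n$ is computable in space polynomial in $n$, and reads and trades only sentences from an efficient list. Then $T$ does not exploit any logical inductor.
\end{cor}

\begin{proof}
Write the strategy as a circuit of polynomial size, with its rational constants built from $0$ and $\pm1$ by feature gates. Take a ladder that ignores $x$ and whose last rung describes this circuit. As in the proof of Theorem \ref{np}, Proposition \ref{top} gives efficient features equal to the bits of the description for all large $n$. A universal circuit evaluates it: at each gate, select the inputs and the operation by multiplying each possible choice by a bit and summing. This gives an efficient trader that makes the same trades as $T$ on all but finitely many days. Their profits differ by a bounded amount.
\end{proof}

\begin{cor}
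Suppose that some logical inductor, over some deductive process, has prices $P_N(\phi)$ that can be approximated to within $1/3$ in time quasipolynomial in $N+|\phi|$. Then $\mathsf{EXP}=\mathsf{NEXP}$. If the process is thorough, then $\mathsf{EXP}=\mathsf{EXPSPACE}$.
\end{cor}

\begin{proof}
Let $A$ be a language accepted in nondeterministic time $2^{O(|w|^c)}$. Let $n(w)$ be the integer with binary expansion $1^{|w|^c+1}0w$. Put $y_n=1$ exactly when $n=n(w)$ for some $w\in A$, and let $\phi_n$ be the $n$th instance of a formula representing this decidable predicate. One $\mathsf{NP}$ query of length $n$ computes $y_n$, so Theorem \ref{np} gives $P_n(\phi_n)-y_n\to0$. Approximating this price at $n=n(w)$ decides whether $w\in A$, apart from finitely many $w$, in time $2^{|w|^{O(1)}}$. If $A$ is instead decided in space $2^{O(|w|^c)}$, use Corollary \ref{dichotomy} and day $n^k$.
\end{proof}

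Unless these classes collapse, then, an efficient theory of logical uncertainty must rest on a weaker criterion. Two questions about the present criterion remain.

\begin{question}
Suppose $D$ is itself efficient. The sequences of truth values learned by every logical inductor include those computable in polynomial time with an $\mathsf{NP}$ oracle, and all are computable in polynomial space. What is the exact class?
\end{question}

\begin{question}
Is there a version of Theorem \ref{main} for sentences independent of $\Gamma$? There the criterion also ties together the prices on different days, since they must converge to a coherent limit that deduction does not determine.
\end{question}

\end{document}
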